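# The Price of an Unknown Occurrence Rate in Quickest Detection of Intermittent Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quickest detection of a two-state Markov signal that starts in a normal state, turns anomalous with unknown probability $\rho$ per frame, and stays anomalous with known probability $a\in(0,1)$. The optimal intermittent signal detection (ISD) rule of James, Ford and Molloy requires $\rho$, as does its false alarm bound. We determine when this requirement can be removed in the limit $\rho\to0$. The measurement densities are known, and their likelihood ratio $L$ is assumed to be atomless and unbounded, with all moments finite. Let $\mathbb E_0$ denote expectation in the normal state. If $a^2\mathbb E_0L^2\le1$, then for any fixed threshold a filter bank that does not know $\rho$ alerts in the same frame as the ISD rule with probability arbitrarily close to one, with arbitrarily small relative excess delay. If $a^2\mathbb E_0L^2>1$, then every rule that does not know $\rho$, and whose false alarm probability stays bounded away from one, is slower by a factor of order at least $\log\log(1/\rho)$. This lower bound holds for all rates outside a set of logarithmic density zero, and a randomised version of the filter bank shows that its leading constant is best possible.

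**Index Terms.** Bayesian quickest change detection, intermittent signals, adaptation, lower bounds, filtering.

## I. Introduction

Faults, intrusions and distant aircraft can appear and vanish many times before they are noticed. A designer may know what such an anomaly looks like and how long it tends to last, yet have little idea how often it occurs. In this paper we ask how much detection delay this ignorance must cost.

For a permanent change with a geometric prior, Shiryaev showed that it is optimal to threshold the posterior probability of change [2]. James, Ford and Molloy [1] extended this to intermittent signal detection (ISD). There, delay is the total time spent in the anomalous state before the alert, and an alert is false unless the anomaly is present at that moment. Their ISD rule compares a hidden Markov model (HMM) filter with a threshold $h$ and has probability of false alarm (PFA) at most $1-h$. Both guarantees assume that the filter uses the true occurrence rate $\rho$. In the aircraft experiments of [1], the emergence probability is a chosen constant and the threshold is tuned on the data.

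Several neighbouring problems have been studied. For a permanent change, Borovkov [3] and Tartakovsky [4] control the PFA uniformly over the change time, which frees false alarm control from the prior. These are the closest precedents for our constraint. Fuh and Tartakovsky [5] treat a permanent change between HMMs, and [6], [7] treat a transient change of unknown duration. To our knowledge, the cost of an unknown rate under the ISD criterion has not been determined. The new feature is that missed episodes carry information about $\rho$.

We show that the answer depends on whether this information arrives before the first good opportunity to alert. For faint or brief anomalies it does, and adaptation is asymptotically free. For stronger or longer anomalies it does not. Let $L$ be the likelihood ratio of one measurement and let $\theta>1$ solve $\mathbb E_0(aL)^\theta=1$. Under the assumptions of Section II, and as $\rho\to0$, we contribute the following.

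i) **A benchmark.** Even when $\rho$ is known, the best delay at a fixed PFA is of order $\rho^{1-\theta}$.

ii) **A lower bound for $\theta<2$.** Every rule that does not know $\rho$ and has PFA at most $\alpha<1$ pays a further factor of order $\log\log(1/\rho)$, outside a set of rates of logarithmic density zero. We identify the leading constant in terms of a relative entropy rate.

iii) **An adaptive rule.** A filter bank controls the PFA for every $\rho\in(0,a]$. For $\theta<2$, a randomised version approaches the constant in ii). For $\theta\ge2$, including the critical case, it reproduces the alert of the ISD rule with any fixed threshold, with probability arbitrarily close to one.

Several ideas come from elsewhere. Comparing many time scales under one null measure is Farrell's method for tests of power one [8]; see also [9]. The filter bank builds a confidence sequence in the sense of Robbins [10]. The equation for $\theta$ is the tail-index equation of Kesten [11] and Goldie [12], and the power law that we find for the relative entropy rate is a relative of the Derrida–Hilhorst singularity [13], [14]. The contrast between many faint observations and a few conspicuous ones also occurs in sparse mixture detection [15]. Our proofs use only standard martingale and information inequalities.

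Section II sets out the model. Section III treats a known rate and Section IV proves the lower bound. Section V constructs the adaptive rule, and Section VI specialises the results to Gaussian measurements.

## II. Problem Formulation

Let $X_k\in\{e_1,e_2\}$ be a Markov chain with normal state $e_1$, anomalous state $e_2$ and $X_0=e_1$. It moves from $e_1$ to $e_2$ with probability $\rho\in(0,a]$, and it stays in $e_2$ with probability $a\in(0,1)$. Given the chain, the measurements $y_1,y_2,\dots$ are independent, with density $f^i$ when $X_k=e_i$. We write $\mathbb P_\rho$ and $\mathbb E_\rho$ for this model. Under $\mathbb P_0$ the measurements are i.i.d. with density $f^1$.

The quantities $a,f^1,f^2$ are fixed and known. Put $L_k=f^2(y_k)/f^1(y_k)$ and let $L$ be a generic copy. The following is in force throughout.

**Assumption.** The law $f^2$ is absolutely continuous with respect to $f^1$. Under $f^1$, the ratio $L$ has no atoms, is unbounded, and has finite moments of all positive orders.

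Let $\mathcal Y_k$ be generated by $y_1,\dots,y_k$ and an independent randomiser. A *rule* is a stopping time $\tau\ge0$ of this filtration. The cost in [1] is a weighted sum of

$$
D_\rho(\tau)=\mathbb E_\rho\sum_{k=0}^{\tau-1}\mathbf 1\{X_k=e_2\},\qquad
\mathrm{PFA}_\rho(\tau)=\mathbb P_\rho(\tau<\infty,\ X_\tau=e_1).
$$

A rule that does not know $\rho$ is a single stopping time, evaluated under every $\mathbb P_\rho$.

The HMM filter with design rate $r\in(0,a]$ starts from $p_0(r)=0$ and obeys

$$
q_k(r)=a\,p_{k-1}(r)+r\,(1-p_{k-1}(r)),\qquad
p_k(r)=\frac{q_k(r)L_k}{1+q_k(r)(L_k-1)}. \tag{1}
$$

Note that $r\le q_k(r)\le a$. The density of $\mathbb P_r$ with respect to $\mathbb P_0$ on $\mathcal Y_k$ is

$$
\Lambda_k(r)=\prod_{i=1}^k\big(1+q_i(r)(L_i-1)\big).
$$

We omit the argument when $r=\rho$. Thus $q_k$ and $p_k$ are the conditional probabilities of $X_k=e_2$ given $\mathcal Y_{k-1}$ and $\mathcal Y_k$. Writing $\ell_q=1+q(L-1)$, we have

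$$
\mathbb E_\rho[F(L_k)\mid\mathcal Y_{k-1}]=\mathbb E_0[\ell_qF(L)]\big|_{q=q_k}. \tag{2}
$$

In particular, $(p_k)$ is a Markov chain. The ISD rule with threshold $h\in(0,1)$ is

$$
\tau_h=\inf\{k\ge0:p_k\ge h\}.
$$

It depends on $\rho$ and satisfies $\mathrm{PFA}_\rho(\tau_h)\le1-h$.

The function $g(\beta)=\mathbb E_0(aL)^\beta$ is convex, has $g(1)=a<1$, and tends to infinity. It therefore equals one at a unique $\theta>1$, with $g<1$ on $[1,\theta)$ and $g>1$ on $(\theta,\infty)$. Hence

$$
\theta\ge2\iff a^2\,\mathbb E_0L^2\le1. \tag{3}
$$

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $a,f^1,f^2$ and on any fixed exponent in use, but never on $\rho$ or on a stopping time. Other dependence is shown by subscripts. The symbol $\asymp$ means equality up to such constants.

## III. Intermittent Signal Detection: Known Rate

In this section we relate the delay to the mean alert time, bound sums of powers of the filter, and deduce the order of the optimal delay.

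### A. Delay and Mean Alert Time

**Lemma 1.** Every rule satisfies

$$
\rho\,\mathbb E_\rho\tau-1\le(1-a+\rho)D_\rho(\tau)\le\rho\,\mathbb E_\rho\tau .
$$

*Proof.* Put $I_k=\mathbf 1\{X_k=e_2\}$. Given $\mathcal Y_k$ and $X_0,\dots,X_k$, the increment $I_{k+1}-I_k$ has mean $\rho-(1-a+\rho)I_k$. Optional stopping gives

$$
\rho\,\mathbb E_\rho(\tau\wedge n)-(1-a+\rho)D_\rho(\tau\wedge n)=\mathbb E_\rho I_{\tau\wedge n}\in[0,1].
$$

Now let $n\to\infty$. ∎

### B. Moment Bounds for the HMM Filter

For a bounded stopping time $\sigma$, we write

$$
T=\mathbb E_\rho\sigma,\qquad S_\beta=\mathbb E_\rho\sum_{k=1}^{\sigma}q_k^\beta .
$$

**Lemma 2.** For every $\rho\in(0,a]$ and every bounded stopping time $\sigma$,

$$
S_\beta\le C\rho^\beta T\quad\text{if }0\le\beta<\theta, \tag{4}
$$

$$
\mathbb E_\rho p_\sigma^\theta+S_\beta\le C\rho^\theta T\quad\text{if }\beta>\theta, \tag{5}
$$

$$
\rho^\theta T\le1+CS_{\theta+1}, \tag{6}
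$$

$$
S_{\theta+1}\le C_h\quad\text{if }\sigma\le\tau_h. \tag{7}
$$

Bounds (6) and (7) also hold, with the same constants, when the chain $(p_k)$ starts from any $p_0\in[0,1]$.

The proof is in the appendix.

### C. Delay of the ISD Rule

**Theorem 1.** Let $\rho\in(0,a]$ and $\alpha,h\in(0,1)$. Every rule with $\mathrm{PFA}_\rho(\tau)\le\alpha$ satisfies $\mathbb E_\rho\tau\ge c(1-\alpha)^\theta\rho^{-\theta}$, while $\mathbb E_\rho\tau_h\le C_h\rho^{-\theta}$. Consequently, for fixed $h$,

$$
D_\rho(\tau_h)\asymp_h\rho^{1-\theta}\quad\text{as }\rho\to0 .
$$

*Proof.* By Jensen's inequality and (5),

$$
\mathbb P_\rho(\tau\le n,\ X_\tau=e_2)\le\mathbb E_\rho p_{\tau\wedge n}\le C\rho\,\big(\mathbb E_\rho(\tau\wedge n)\big)^{1/\theta}. \tag{8}
$$

If $\mathbb E_\rho\tau<\infty$, the left side tends to $1-\mathrm{PFA}_\rho(\tau)$, which gives the lower bound. The upper bound follows from (6) and (7) with $\sigma=\tau_h\wedge n$. Lemma 1 converts both into delay bounds. ∎

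The upper bound holds from every initial value $p_0$. By the strong Markov property, every finite stopping time $\sigma$ therefore satisfies

$$
\mathbb E_\rho\big[\inf\{k\ge\sigma:p_k\ge h\}-\sigma\ \big|\ \mathcal Y_\sigma\big]\le C_h\rho^{-\theta}. \tag{9}
$$

Theorem 1 says that opportunities for a reliable alert arise about once in $\rho^{-\theta}$ frames. We next compare this with the speed at which the measurements reveal that $\rho$ is positive.

## IV. Performance Bound for an Unknown Rate

In this section we establish an approximate Wald identity and use it to bound the delay of every rule that does not know $\rho$.

### A. Relative Entropy Rate

For $q,u\in[0,a]$, let $d(q\|u)=\mathbb E_0[\ell_q\log(\ell_q/\ell_u)]$. Pinsker's inequality, the chi-squared upper bound on relative entropy, and $\ell_u\ge1-a$ give

$$
c(q-u)^2\le d(q\|u)\le C(q-u)^2. \tag{10}
$$

**Lemma 3.** The relative entropy rate $K(\rho)=\lim_n n^{-1}\mathbb E_\rho\log\Lambda_n$ exists. Every bounded stopping time $\sigma$ satisfies

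$$
\mathbb E_\rho\log\Lambda_\sigma=\mathbb E_\rho\sum_{k=1}^\sigma d(q_k\|0),\qquad
\big|\mathbb E_\rho\log\Lambda_\sigma-K(\rho)\,\mathbb E_\rho\sigma\big|\le C. \tag{11}
$$

If $\theta<2$, then $K(\rho)\asymp\rho^\theta$.

The proof is in the appendix. For $\theta<2$, the lemma shows that only a bounded amount of information has accumulated when the ISD rule alerts.

### B. Lower Bound on the Delay

For $\theta<2$ and small $\rho$, define

$$
\Psi(\rho)=\frac{\rho\,\log\log(1/\rho)}{(1-a)K(\rho)}\ \asymp\ \rho^{1-\theta}\log\log(1/\rho).
$$

A set $R$ of rates has *logarithmic density zero* if the Lebesgue measure of $\{z\in[0,Z]:e^{-z}\in R\}$ is $o(Z)$ as $Z\to\infty$.

**Theorem 2.** Suppose $a^2\mathbb E_0L^2>1$. Let $\tau$ be any single rule with $\limsup_{\rho\to0}\mathrm{PFA}_\rho(\tau)\le\alpha<1$. For every $\varepsilon>0$,

$$
D_\rho(\tau)\ge(1-\alpha-\varepsilon)\,\Psi(\rho)
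$$

for all $\rho$ outside a set of logarithmic density zero.

*Proof.* We may assume $\varepsilon<1$. Write $\rho=e^{-z}$ and, for $z\ge3$, consider the event

$$
W_z=\big\{e^{\theta z}/\log z<\tau\le e^{\theta z}(\log z)^2\big\}.
$$

If $3\le z\le Z$ and $W_z$ occurs, then $|\theta z-\log\tau|\le2\log\log Z$. Fubini's theorem gives

$$
\int_3^Z\mathbb P_0(W_z)\,dz\le4\log\log Z .
$$

The set of $z\in[3,Z]$ with $\mathbb P_0(W_z)>z^{-1+\varepsilon/2}$ thus has measure at most $4Z^{1-\varepsilon/2}\log\log Z=o(Z)$. It suffices to prove the bound for all large $z$ with

$$
\mathbb P_0(W_z)\le z^{-1+\varepsilon/2}. \tag{12}
$$

For such $z$ we claim that

$$
K(\rho)\,\mathbb E_\rho\tau\ge\big(1-\alpha-\varepsilon/2-o(1)\big)\log z. \tag{13}
$$

We may assume $K(\rho)\mathbb E_\rho\tau\le\log z$. Lemma 3 and Markov's inequality then give

$$
\mathbb P_\rho\big(\tau>e^{\theta z}(\log z)^2\big)\le C/\log z .
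$$

An early alert is either false or is covered by (8), so

$$
\mathbb P_\rho\big(\tau\le e^{\theta z}/\log z\big)\le\mathrm{PFA}_\rho(\tau)+C(\log z)^{-1/\theta}.
$$

Hence $\mathbb P_\rho(W_z)\ge1-\alpha-o(1)$.

Let $\sigma=\tau\wedge\lfloor e^{\theta z}(\log z)^2\rfloor$. Then $W_z\in\mathcal Y_\sigma$, and $\mathbb E_\rho\log\Lambda_\sigma$ is the relative entropy of $\mathbb P_\rho$ with respect to $\mathbb P_0$ on $\mathcal Y_\sigma$. By (11) and the data processing inequality,

$$
K(\rho)\,\mathbb E_\rho\tau+C\ \ge\ \mathbb E_\rho\log\Lambda_\sigma\ \ge\ \mathbb P_\rho(W_z)\log\frac1{\mathbb P_0(W_z)}-\log2 .
$$

Together with (12), this proves (13). The theorem follows from Lemma 1, since $\Psi(\rho)\to\infty$. ∎

*Remark 1.* The rule in Theorem 2 is arbitrary. It may use time-varying thresholds, estimate $\rho$ online, or store every measurement. The bound also applies to rules that are ignorant of $a$ or of the densities.

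## V. An Adaptive ISD Rule

In this section we construct a filter bank that does not use $\rho$. We bound its PFA and then find its delay on each side of the boundary (3).

### A. The Filter Bank

We first compare filters with different design rates. The *odds* of a probability $p$ are $p/(1-p)$.

**Lemma 4.** Both $p_k(r)$ and $q_k(r)$ are nondecreasing in $r\in(0,a]$. If $r\le\rho\le\min(a,1-a,1/4)$, then the odds of $p_k(r)$ are at least $(r/\rho)^2$ times the odds of $p_k$, and $q_k(r)\ge(r/\rho)^2q_k$.

The proof is in the appendix. A filter whose design rate is too low is thus conservative. We allow a filter to alert only after a test indicates that its design rate is below the true one.

Fix $h,\delta,\gamma,\eta\in(0,1)$. For $j\ge1$, set

$$
s_j=a\gamma^j,\qquad r_j=\eta s_j,\qquad
w_j=\delta\Big(\frac{\log2}{\log(j+1)}-\frac{\log2}{\log(j+2)}\Big).
$$

Then $\sum_jw_j=\delta$ and $\log(1/w_j)\sim\log j$. Filter $j$ is *armed* at time

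$$
\nu_j=\inf\{k:\Lambda_k(s_j)/\Lambda_k(r_j)\ge1/w_j\}.
$$

The adaptive rule alerts when an armed filter reaches the threshold:

$$
\hat\tau=\inf\{k:\ \nu_j\le k\text{ and }p_k(r_j)\ge h\text{ for some }j\}. \tag{14}
$$

### B. Uniform False Alarm Bound

**Theorem 3.** For every $\rho\in(0,a]$,

$$
\mathbb P_\rho(\hat\tau<\tau_h)\le\delta,\qquad \mathrm{PFA}_\rho(\hat\tau)\le1-h+\delta .
$$

*Proof.* Suppose $r_j>\rho$, and put $q=q_k$, $u=q_k(r_j)$ and $v=q_k(s_j)$. Lemma 4 gives $q\le u\le v$. By (2), the $k$th factor of $\Lambda_k(s_j)/\Lambda_k(r_j)$ has conditional mean

$$
\mathbb E_0\frac{\ell_q\ell_v}{\ell_u}=1+(q-u)(v-u)\,\mathbb E_0\frac{(L-1)^2}{\ell_u}\le1 .
$$

The ratio is therefore a nonnegative $\mathbb P_\rho$-supermartingale. Ville's maximal inequality gives $\mathbb P_\rho(\nu_j<\infty)\le w_j$.

Outside an event of probability at most $\delta$, only filters with $r_j\le\rho$ are ever armed. In that case Lemma 4 shows that $p_{\hat\tau}\ge h$ whenever $\hat\tau<\infty$. This proves the first claim. The second follows because $\mathrm{PFA}_\rho(\hat\tau)=\mathbb E_\rho[(1-p_{\hat\tau})\mathbf 1\{\hat\tau<\infty\}]$. ∎

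This extends the PFA bound of [1] to an unknown rate, and it involves no asymptotics.

### C. Arming Time

Let $j(\rho)$ be the least $j\ge1$ with $s_j\le\rho$. We abbreviate $s_{j(\rho)},r_{j(\rho)},\nu_{j(\rho)}$ to $s,r,\nu$, and put $b=\log(1/w_{j(\rho)})$. Then

$$
\gamma\rho\le s\le\rho,\qquad r=\eta s,\qquad b\sim\log\log(1/\rho)\ \text{ as }\rho\to0. \tag{15}
$$

**Lemma 5.**

i) If $\theta\ge2$, then $\rho^\theta\,\mathbb E_\rho\nu\to0$ as $\rho\to0$, for all fixed $\delta,\gamma,\eta$.

ii) If $\theta<2$, then for every $\varepsilon>0$ there are $\gamma,\eta$ such that, for every fixed $\delta$,

$$
\limsup_{\rho\to0}\frac{K(\rho)\,\mathbb E_\rho\nu}{\log\log(1/\rho)}\le1+\varepsilon .
$$

The proof is in the appendix.

### D. Delay of the Adaptive Rule

Let $h'\in(h,1)$ be the probability whose odds are $(\gamma\eta)^{-2}$ times those of $h$. For small $\rho$, Lemma 4 and (15) show that $p_k\ge h'$ implies $p_k(r)\ge h$. Therefore

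$$
\hat\tau\le\inf\{k\ge\nu:p_k\ge h'\}. \tag{16}
$$

We first show that the constant in Theorem 2 cannot be improved.

**Theorem 4.** Suppose $a^2\mathbb E_0L^2>1$ and $\alpha\in(0,1)$. Then

$$
\inf_\tau\ \limsup_{\rho\to0}\frac{D_\rho(\tau)}{\Psi(\rho)}=1-\alpha,
$$

where the infimum is over possibly randomised rules with $\mathrm{PFA}_\rho(\tau)\le\alpha$ for all $\rho\in(0,a]$.

*Proof.* Theorem 2 gives the lower bound. For the upper bound, fix $\varepsilon>0$ and take $\gamma,\eta$ from Lemma 5 ii). Let $\delta<\alpha/2$ and $h=1-\delta$. By (9), (16) and $K(\rho)\asymp\rho^\theta$,

$$
\mathbb E_\rho\hat\tau\le\mathbb E_\rho\nu+C_{h'}\rho^{-\theta}\le(1+\varepsilon+o(1))\frac{\log\log(1/\rho)}{K(\rho)} .
$$

Let $\tau=0$ with probability $\alpha-2\delta$, and let $\tau=\hat\tau$ otherwise. Theorem 3 gives $\mathrm{PFA}_\rho(\tau)\le\alpha$ for all $\rho\in(0,a]$. Lemma 1 gives

$$
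\limsup_{\rho\to0}D_\rho(\tau)/\Psi(\rho)\le(1-\alpha+2\delta)(1+\varepsilon).
$$

Both $\delta$ and $\varepsilon$ can be made arbitrarily small. ∎

Randomisation serves only to gain the factor $1-\alpha$. On the other side of the boundary, the adaptive rule can imitate the ISD rule itself.

**Theorem 5.** Suppose $a^2\mathbb E_0L^2\le1$. For every $h\in(0,1)$ and $\varepsilon\in(0,1)$, there are $\delta,\gamma,\eta$ such that $\mathrm{PFA}_\rho(\hat\tau)\le1-h+\varepsilon$ for all $\rho\in(0,a]$ and, for all sufficiently small $\rho$,

$$
\mathbb P_\rho(\hat\tau=\tau_h)\ge1-\varepsilon,\qquad D_\rho(\hat\tau)\le(1+\varepsilon)D_\rho(\tau_h).
$$

*Proof.* Take $\delta=\varepsilon/2$, so that Theorem 3 gives the PFA bound. By (16), $\hat\tau\le\tau_h$ on the event

$$
\mathcal G=\{\nu<\tau_h,\ p_{\tau_h}\ge h'\}.
$$

We show that $\mathcal G$ is likely. Apply (5) to $\tau_h\wedge\nu\wedge n$ and let $n\to\infty$. With Lemma 5 i), this gives

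$$
h^\theta\,\mathbb P_\rho(\tau_h\le\nu)\le C\rho^\theta\,\mathbb E_\rho\nu\to0. \tag{17}
$$

Next, let $\pi_k=\mathbb P_\rho(h\le p_k<h'\mid\mathcal Y_{k-1})$ and fix $q_*>0$. Since $p_k\le q_kL_k/(1-a)$, Markov's inequality gives $\pi_k\le C_hq_k^{\theta+2}$. When $q_k\le q_*$, this is at most $C_hq_*q_k^{\theta+1}$.

The event $h\le p_k<h'$ also confines $\log L_k$ to a $\mathcal Y_{k-1}$-measurable interval of length $2\log(1/(\gamma\eta))$. Let $\omega$ be the supremum of the probabilities of intervals of that length under $f^1$ or $f^2$. Both laws of $\log L$ are atomless, so $\omega\to0$ as $\gamma\eta\to1$. When $q_k>q_*$, we have $\pi_k\le\omega\le\omega q_*^{-\theta-1}q_k^{\theta+1}$. By (7),

$$
\mathbb P_\rho(p_{\tau_h}<h')=\mathbb E_\rho\sum_{k=1}^{\tau_h}\pi_k\le C_h\big(q_*+\omega q_*^{-\theta-1}\big). \tag{18}
$$

Choose $q_*$ small and then $\gamma\eta$ close to one. By (17) and (18), we can make $\limsup_{\rho\to0}\mathbb P_\rho(\mathcal G^c)$ as small as desired, while keeping $h'\le h'':=(1+h)/2$. Theorem 3 gives

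$$
\mathbb P_\rho(\hat\tau\ne\tau_h)\le\delta+\mathbb P_\rho(\mathcal G^c),
$$

which proves the coincidence claim.

On $\mathcal G^c$, the rule $\hat\tau$ stops no later than the first $k\ge\max(\nu,\tau_h)$ with $p_k\ge h''$. The event $\mathcal G$ is determined by time $\max(\nu,\tau_h)$, so (9) gives

$$
\mathbb E_\rho\hat\tau\le\mathbb E_\rho\tau_h+\mathbb E_\rho\nu+C_{h''}\rho^{-\theta}\,\mathbb P_\rho(\mathcal G^c).
$$

Here $\mathbb E_\rho\nu=o(\rho^{-\theta})$ and $\mathbb E_\rho\tau_h\ge c_h\rho^{-\theta}$. The constants $c_h$ and $C_{h''}$ do not depend on $\gamma,\eta$. Lemma 1 now yields the delay claim. ∎

**Corollary 1.** Fix $\alpha,h\in(0,1)$. There is a single rule with $\mathrm{PFA}_\rho(\tau)\le\alpha$ for all $\rho\in(0,a]$ and with $D_\rho(\tau)=O(D_\rho(\tau_h))$ as $\rho\to0$ if and only if $a^2\mathbb E_0L^2\le1$.

*Proof.* Necessity follows from Theorems 1 and 2. For sufficiency, apply Theorem 5 with threshold $1-\alpha/2$ and $\varepsilon=\alpha/2$. By Theorem 1, all fixed thresholds give delays of the same order. ∎

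*Remark 2.* Deleting filters preserves Theorem 3, and the delay bounds use only filter $j(\rho)$. The first $O(\log(1/\rho_{\min}))$ members of the bank therefore suffice for the rates $\rho\ge\rho_{\min}$.

## VI. Application: Gaussian Measurements

In this section we evaluate the boundary for the measurement model simulated in [1]. Let $f^1$ and $f^2$ be Gaussian with a common variance, and let their means differ by $\mu>0$ standard deviations. The Assumption holds and $\mathbb E_0L^\beta=e^{\beta(\beta-1)\mu^2/2}$. Hence

$$
\theta=1+\frac{2\log(1/a)}{\mu^2}.
$$

At a fixed PFA, the optimal delays have the following orders as $\rho\to0$. The last entry is meant in the sense of Theorems 2 and 4.

| Regime | Known rate | Unknown rate |
|---|---|---|
| $\mu^2\le2\log(1/a)$ | $\rho^{1-\theta}$ | $\rho^{1-\theta}$ |
| $\mu^2>2\log(1/a)$ | $\rho^{1-\theta}$ | $\rho^{1-\theta}\log\log(1/\rho)$ |

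The first simulation in [1] uses $a=0.99$, a unit mean shift and variance $5$. This gives $\theta\approx1.10$, so that model lies in the regime where adaptation is costly as $\rho\to0$. With the same $a$ and mean shift, adaptation becomes free once the variance reaches about $49.7$.

## VII. Conclusion

For the two-state model under our Assumption, we found when the ISD rule can dispense with the occurrence rate of a rare anomaly. When $a^2\mathbb E_0L^2\le1$, missed episodes reveal the rate before a reliable alert becomes possible. When $a^2\mathbb E_0L^2>1$, an iterated-logarithm factor is unavoidable, and we determined its best constant. We have not treated the pixel-level aircraft model of [1], or constructed rules for unknown $a$ or unknown densities.

## Appendix

All sums below run over $1\le k\le\sigma$. We repeatedly use that $\{k\le\sigma\}\in\mathcal Y_{k-1}$.

### Proof of Lemma 2

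For $\beta\ge1$, let $m_\beta(q)=\mathbb E_0[L^\beta\ell_q^{1-\beta}]$. Convexity of $x\mapsto x^{1-\beta}$ gives

$$
1-(\beta-1)qL\le\ell_q^{1-\beta}\le1-q+qL^{1-\beta}.
$$

Multiplying by $L^\beta$ and taking expectations yields

$$
(\mathbb E_0L^\beta-1)\,q\le m_\beta(0)-m_\beta(q)\le Cq. \tag{19}
$$

The coefficient on the left is nonnegative, and it is positive for $\beta>1$.

Put $x_k=q_k/a=p_{k-1}+\rho(1-p_{k-1})/a$. By (1) and (2), the conditional mean of $p_k^\beta$ is $q_k^\beta m_\beta(q_k)$. Thus

$$
\mathbb E_\rho[p_k^\beta\mid\mathcal Y_{k-1}]-p_{k-1}^\beta
=(g(\beta)-1)x_k^\beta+(x_k^\beta-p_{k-1}^\beta)-q_k^\beta\big(m_\beta(0)-m_\beta(q_k)\big). \tag{20}
$$

Superadditivity of $x\mapsto x^\beta$ and the mean value theorem bound the middle term:

$$
\rho^\beta(1-p_{k-1})^\beta\le x_k^\beta-p_{k-1}^\beta\le C\rho\,q_k^{\beta-1}. \tag{21}
$$

Each claim follows by summing (20) and taking expectations.

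*Bound (4).* For $1\le\beta<\theta$ we have $g(\beta)<1$. Since $p_0=0$,

$$
S_\beta\le C\rho S_{\beta-1}\le C\rho\,S_\beta^{1-1/\beta}T^{1/\beta},
$$

where the second step is Hölder's inequality. This gives (4) for $\beta\ge1$. For $0\le\beta<1$, use $S_\beta\le S_1^\beta T^{1-\beta}$.

*Bound (5).* Taking $\beta=\theta$ and using (4) gives

$$
\mathbb E_\rho p_\sigma^\theta+cS_{\theta+1}\le C\rho S_{\theta-1}\le C\rho^\theta T .
$$

For $\beta>\theta$ we have $g(\beta)>1$. For any $p_0$, (20) then gives

$$
S_\beta\le C\big(\mathbb E_\rho p_\sigma^\beta+S_{\beta+1}\big). \tag{22}
$$

The right side is at most $C(\mathbb E_\rho p_\sigma^\theta+S_{\theta+1})$, which proves (5).

*Bound (6).* Since $\rho\le q_k$ and $p_{k-1}\le q_k/a$,

$$
\rho^\theta(1-p_{k-1})^\theta\ge\rho^\theta-\theta\rho^\theta p_{k-1}\ge\rho^\theta-Cq_k^{\theta+1}.
$$

For any $p_0$, (20) with $\beta=\theta$ therefore gives $1\ge\rho^\theta T-CS_{\theta+1}$.

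*Bound (7).* Fix $q_*>0$ and let $N=\mathbb E_\rho\sum\mathbf 1\{q_k\ge q_*\}$. By (22),

$$
S_{\theta+1}\le C(1+S_{\theta+2})\le C(1+q_*S_{\theta+1}+N).
$$

Choose $q_*$ with $Cq_*\le1/2$, so that $S_{\theta+1}\le2C(1+N)$. When $q_k\ge q_*$, the conditional probability of $p_k\ge h$ is at least

$$
c_h=(1-a)\,\mathbb P_0\big(q_*L\ge h/(1-h)\big),
$$

which is positive because $L$ is unbounded. At most one index $k\le\tau_h$ has $p_k\ge h$. Hence $c_hN\le1$. ∎

### Proof of Lemma 3

The identity in (11) follows from (2).

Let $H_n(q)$ be the relative entropy of the law of $y_1,\dots,y_n$ with respect to $\mathbb P_0$, when the chain has rate $\rho$ and $X_1=e_2$ with probability $q\in[0,a]$. By the chain rule, it is an expected sum of $n$ terms of the form $d(\cdot\|0)$. By convexity, each term lies in $[0,I]$, where $I=\mathbb E_0L\log L$.

Let $\zeta\ge0$ be the length of the initial run of $e_2$ in $X_1,X_2,\dots$. Its mean is at most $1/(1-a)$, so its entropy is at most $C$. Given $\zeta$, the relative entropy of the measurements is

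$$
(\zeta\wedge n)I+H_{n-\zeta\wedge n}(0)\ \in\ [H_n(0),\,H_n(0)+\zeta I].
$$

The average of this quantity exceeds $H_n(q)$ by the mutual information between $\zeta$ and the measurements. That information lies between zero and the entropy of $\zeta$. Hence $|H_n(q)-H_n(0)|\le C$, uniformly in $n,q,\rho$.

Write $H_n=H_n(\rho)=\mathbb E_\rho\log\Lambda_n$. For a stopping time $\sigma\le n$, the Markov property of the filter gives

$$
H_n=\mathbb E_\rho\log\Lambda_\sigma+\mathbb E_\rho H_{n-\sigma}(q_{\sigma+1}). \tag{23}
$$

Deterministic $\sigma$ shows that $|H_{n+m}-H_n-H_m|\le C$. Apply Fekete's lemma to the subadditive sequence $H_n+C$ and the superadditive sequence $H_n-C$. It follows that $K(\rho)$ exists and $|H_n-nK(\rho)|\le C$. Thus $|H_n(q)-nK(\rho)|\le C$ for all $n$ and $q$, and substitution in (23) proves (11).

Finally, (10) gives $\mathbb E_\rho\log\Lambda_\sigma\asymp S_2$. If $\theta<2$, then (5) and (6) give

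$$
c(\rho^\theta T-1)\le S_{\theta+1}\le S_2\le C\rho^\theta T .
$$

Taking $\sigma=n\to\infty$ yields $K(\rho)\asymp\rho^\theta$. ∎

### Proof of Lemma 4

The map $(p,r)\mapsto ap+r(1-p)$ is nondecreasing in both arguments for $r\le a$. The map $q\mapsto qL/\ell_q$ is also nondecreasing. Monotonicity follows by induction.

Put $\bar a=1-a$. On the odds scale, the prediction step is the nondecreasing map

$$
F_r(\phi)=\frac{r+a\phi}{1-r+\bar a\phi},
$$

and the measurement step multiplies by $L_k$. Let $\lambda=r/\rho$. By induction, it suffices to prove $F_r(\lambda^2\phi)\ge\lambda^2F_\rho(\phi)$ for $\phi\ge0$. After clearing denominators, the difference is

$$
\lambda(1-\lambda)\rho\big(1-\rho(1+\lambda)\big)
+\big[\bar a\rho(\lambda-\lambda^4)-a\rho\lambda^2(1-\lambda)\big]\phi
+a\bar a\lambda^2(1-\lambda^2)\phi^2 .
$$

Since $\rho\le1/4$, this is at least

$$
\lambda(1-\lambda)\big[\rho/2+a\lambda(\bar a\phi^2-\rho\phi)\big].
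$$

The bracket is positive, because $\bar a\phi^2-\rho\phi\ge-\rho^2/(4\bar a)\ge-\rho/4$.

The odds comparison thus holds for both $p_k(r)$ and $q_k(r)$. Multiplying odds by $\lambda^2\le1$ multiplies the probability by at least $\lambda^2$, so $q_k(r)\ge\lambda^2q_k$. ∎

### Proof of Lemma 5

Let $\sigma=\nu\wedge n$ with $n\ge1$. Our bounds on $T=\mathbb E_\rho\sigma$ will be uniform in $n$, so they pass to $\mathbb E_\rho\nu$. Put

$$
u_k=q_k(r),\qquad v_k=q_k(s),\qquad \Delta_k=v_k-u_k .
$$

Lemma 4 gives $u_k\le v_k\le q_k$. Let $\xi_k$ be $\log(\ell_{v_k}/\ell_{u_k})$ evaluated at $L=L_k$, and define

$$
G=\mathbb E_\rho\sum\xi_k,\qquad Q=\mathbb E_\rho\sum\Delta_k^2 .
$$

*Overshoot.* The function $\log(\ell_v/\ell_u)$ has the sign of $L-1$ when $v\ge u$. By (2) and (10),

$$
\mathbb E_\rho[\xi_k\mid\mathcal Y_{k-1}]
=d(v_k\|u_k)+(q_k-v_k)\,\mathbb E_0\Big[(L-1)\log\frac{\ell_{v_k}}{\ell_{u_k}}\Big]\ge c\Delta_k^2 .
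$$

Also $|\xi_k|\le\Delta_k|L_k-1|/(1-a)$, so $\mathbb E_\rho\xi_\sigma^2\le\mathbb E_\rho\sum\xi_k^2\le CQ$. The sum of the increments before time $\sigma$ is less than $b$. Hence $cQ\le G\le b+C\sqrt Q$, and so

$$
Q\le C(1+b),\qquad G\le b+C\sqrt{1+b}. \tag{24}
$$

*Separation of the two filters.* From (1),

$$
\Delta_{k+1}=(s-r)(1-p_k(s))+(a-r)\Delta_k\,\frac{L}{\ell_{u_k}\ell_{v_k}}\Big|_{L=L_k}. \tag{25}
$$

Let $\beta\in[3/2,2]$. The constants in this step are uniform in $\beta$. Both terms in (25) are nonnegative, so $\Delta_{k+1}^\beta$ is at least the sum of their $\beta$th powers.

For the first term, $s-r\ge(1-\eta)\gamma\rho$, and the conditional mean of $1-p_k(s)$ is at least $1-q_k\ge1-a$. By Jensen's inequality, its $\beta$th power has conditional mean at least $c_{\gamma,\eta}\rho^\beta$. In particular,

$$
\mathbb E_\rho[\Delta_{k+1}^2\mid\mathcal Y_{k-1}]\ge c_{\gamma,\eta}\,\rho^2. \tag{26}
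$$

For the second term, we use $r\le q_k$, $\ell_{q_k}\ge1-q_k$ and $\ell_{u_k},\ell_{v_k}\le1+q_kL$. Its $\beta$th power has conditional mean at least

$$
\Delta_k^\beta(1-q_k/a)^2(1-q_k)\,\mathbb E_0\big[(aL)^\beta(1+q_kL)^{-4}\big]\ge\Delta_k^\beta\big(g(\beta)-Cq_k\big).
$$

Since $\Delta_k\le q_k\le1$, we obtain

$$
\mathbb E_\rho[\Delta_{k+1}^\beta\mid\mathcal Y_{k-1}]\ge c_{\gamma,\eta}\,\rho^\beta+g(\beta)\Delta_k^\beta-Cq_k^{5/2}. \tag{27}
$$

*The case $\theta>2$.* Summing (26) gives $c_{\gamma,\eta}\rho^2T\le Q+1$. By (24) and (15),

$$
\rho^\theta T\le C_{\gamma,\eta}\,\rho^{\theta-2}(1+b)\to0 .
$$

*The case $\theta=2$.* For small $\rho$, put $z=\log(1/\rho)$, $t=(\log z)/z$ and $\beta=2-t$. Then $\rho^{-t}=z$, and convexity gives $g(\beta)\ge1-Ct$. Summing (27) yields

$$
1\ge c_{\gamma,\eta}\,z\rho^2T-Ct\,\mathbb E_\rho\sum\Delta_k^\beta-CS_{5/2}.
$$

Treating $\Delta_k\ge\rho$ and $\Delta_k<\rho$ separately shows that $\Delta_k^\beta\le z\Delta_k^2+z\rho^2$. By (5), $S_{5/2}\le C\rho^2T$. Dividing by $z$, we find

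$$
\big(c_{\gamma,\eta}-Ct-C/z\big)\rho^2T\le1/z+CtQ .
$$

The bracket tends to $c_{\gamma,\eta}>0$. The right side is $O((\log z)^2/z)$ by (24) and (15). Hence $\rho^2T\to0$, and part i) is proved.

*The case $\theta<2$.* Put $\kappa=\theta-1\in(0,1)$. Take $\rho$ small enough that the second part of Lemma 4 applies and $\rho^\kappa\le\eta$. From here on, no constant depends on $\gamma$ or $\eta$.

The conditional mean of $\xi_k$ equals

$$
d(q_k\|0)-d(q_k\|v_k)-\mathbb E_0[\ell_{q_k}\log\ell_{u_k}].
$$

Lemma 4 gives $v_k\ge\gamma^2q_k$, so $d(q_k\|v_k)\le C(1-\gamma)^2q_k^2$ by (10). Since $\log\ell_u\le u(L-1)$, the last expectation is at most $q_ku_k\mathbb E_0(L-1)^2$. By (11) and (5),

$$
G\ge K(\rho)T-C-C(1-\gamma)^2\rho^\theta T-C\,\mathbb E_\rho\sum q_ku_k. \tag{28}
$$

We bound the final sum in three steps.

First, (2) gives

$$
\mathbb E_\rho[p_k(r)\mid\mathcal Y_{k-1}]=u_k+u_k(q_k-u_k)\,\mathbb E_0\frac{L(L-1)}{\ell_{u_k}}\le u_k+Cq_k^2 .
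$$

Since $u_{k+1}\le r+ap_k(r)$, it follows that

$$
\mathbb E_\rho\sum u_{k+1}\le rT+a\,\mathbb E_\rho\sum u_k+CS_2 .
$$

We have $\sum u_k\le\sum u_{k+1}$, because $u_1=r\le u_{\sigma+1}$. Also $r\le\eta\rho$ and $S_2\le C\rho^\theta T\le C\eta\rho T$. Therefore $\mathbb E_\rho\sum u_{k+1}\le C\eta\rho T$, and Hölder's inequality gives

$$
\mathbb E_\rho\sum u_{k+1}^\kappa\le C(\eta\rho)^\kappa T. \tag{29}
$$

Second, let $V_k=q_ku_k^\kappa$. From $q_{k+1}\le\rho+ap_k$ and $u_{k+1}^\kappa\le r^\kappa+(ap_k(r))^\kappa$,

$$
V_{k+1}\le\rho u_{k+1}^\kappa+r^\kappa p_k+a^\theta p_k\,p_k(r)^\kappa .
$$

By (2), the last term has conditional mean $a^\theta m_\theta(u_k)V_k$. By (19) and $g(\theta)=1$, this is at most $V_k-(1-a^\theta)q_ku_k^\theta$. We sum, and use $V_{\sigma+1}\ge V_1$ together with (29) and (4), to obtain

$$
(1-a^\theta)\,\mathbb E_\rho\sum q_ku_k^\theta\le\rho\,\mathbb E_\rho\sum u_{k+1}^\kappa+r^\kappa S_1\le C\eta^\kappa\rho^\theta T. \tag{30}
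$$

Third, set $t=1-\theta/2$ and $\beta=\theta+(2-\theta)/\theta>\theta$. Then $\theta t\le1$ and $t+\beta(1-t)=2-\theta t$. Since $u_k\le q_k$,

$$
q_ku_k\le q_k^{2-\theta t}u_k^{\theta t}=(q_ku_k^\theta)^t\,(q_k^\beta)^{1-t}.
$$

Hölder's inequality, (30) and (5) now give $\mathbb E_\rho\sum q_ku_k\le C\eta^{\kappa t}\rho^\theta T$.

Substitute this into (28), and use (24) and $\rho^\theta\le CK(\rho)$. The result is

$$
\big(1-C(1-\gamma)^2-C\eta^{\kappa t}\big)K(\rho)\,T\le b+C\sqrt{1+b}.
$$

Choose $\gamma$ near one and $\eta$ near zero so that the bracket is at least $1/(1+\varepsilon)$. Part ii) follows from (15). ∎
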